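# The optimal law of motion along a prescribed trajectory: uniqueness for acceleration and jerk, non-uniqueness from snap on

Claude

*Autonomous unpublished manuscript*

**Abstract.** A material point has to pass along a given smooth regular curve in a given time, starting and ending at rest. The cost is a nonnegative combination of the integrals of its squared derivatives up to an order k ≥ 2. It is shown that a stationary law of motion never stops or turns back on the way. For two costs, kinetic energy plus weighted squared acceleration, and squared jerk alone, there is exactly one stationary law on every such curve in every dimension, and it is the global minimizer. For each k ≥ 4, a planar curve is constructed on which the integral of the squared k-th derivative has at least two minimizers.

Keywords: law of motion, predefined trajectory, minimum jerk, minimum snap, second variation, uniqueness, global optimality.

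When the path of a tool is dictated by its task, only the timing is left to choose. Mukanova, Akhmetzhanov and Azimova [1] choose it by minimizing kinetic energy together with weighted inertia forces, and they solve the resulting boundary value problem. With jerk as the cost, the same question is the constrained minimum-jerk model of Todorov and Jordan [2], which grew out of the work of Flash and Hogan [3]. Higher derivatives are used in motor control [4] and in planning for quadrotors [5].

In each case one needs to know whether a computed stationary law is the optimal one. In [1] this is inferred from the convexity of the cost in the coordinates of the point. However, the motions along a curved path do not form a convex set, so the inference is incomplete.

For monotone laws, the squared speed makes the acceleration cost convex, as in Verscheure et al. [6]. In that variable the kinetic energy is concave and the jerk cost is nonconvex. Polyakov [7] gives the Euler equation and its first integral for every order. He also records a sufficient condition for jerk, with an additional pointwise hypothesis and different boundary conditions. For the related problem of minimum time under jerk bounds, Consolini and Locatelli [8] prove that a convex relaxation is exact under certain assumptions, and Chen and Ding [9] certify individual discretized solutions. We know of no earlier uniqueness theorem for the model of [1] or [2] that covers arbitrary paths.

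We prove such a theorem for both models and show that uniqueness fails at all higher orders. Our assumptions are the following:

A) the trajectory is the arc 0 ≤ p ≤ L, L > 0, of a $C^\infty$ curve $\gamma:\mathbb R\to\mathbb R^d$ with |γ′| = 1; self-intersections are allowed,

B) the duration T > 0 is given, and the motion starts and ends at rest in the sense of (1) below,

C) the order is k ≥ 2, and the weights satisfy $\alpha_1,\dots,\alpha_{k-1}\ge0$, $\alpha_k>0$.

A *law of motion* is a function $p\in H^k(0,T)$, not necessarily monotone, with

$$p(0)=0,\quad p(T)=L,\quad p^{(i)}(0)=p^{(i)}(T)=0\quad(1\le i<k).\tag{1}$$

***Formulation of the problem***: *among all laws of motion, minimize*

$$J(p)=\sum_{i=1}^k\alpha_i\int_0^T|x^{(i)}(t)|^2dt,\qquad x(t)=\gamma(p(t)).\tag{2}$$

A law is *optimal* if it minimizes J, and *stationary* if it satisfies the Euler equation

$$\gamma'(p)\cdot\sum_{i=1}^k(-1)^i\alpha_i\,x^{(2i)}=0.\tag{3}$$

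**Theorem 1.** *Under A)–C), an optimal law exists. Every stationary law is smooth on [0,T] and satisfies $\dot p>0$ on (0,T).*

In particular, the continuation of γ beyond [0,L] does not matter.

**Theorem 2.** *Assume A)–C), and let either k = 2, or k = 3 and $\alpha_1=\alpha_2=0$. Then problem (1), (3) has exactly one solution. It is the optimal law, its second variation is positive definite, and the gradient flow of J in $H^k$ converges to it from every initial law.*

**Theorem 3.** *For every k ≥ 4 there is a smooth planar trajectory, the graph of a function of arbitrarily small slope, with the following property. If $\alpha_1=\dots=\alpha_{k-1}=0$, there are at least two optimal laws for every T. For any other weights satisfying C), there are at least two for all sufficiently small T.*

Theorem 2 follows a classical scheme, used for instance by Nitsche [10] for minimal surfaces: if every stationary point is stable, there is only one. The main work is the proof of stability for jerk. Below, $v=\dot x$, $a=\ddot x$, $j=\dddot x$ and $s=\dot p$.

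**Proof of Theorem 1.** We have $x^{(i)}=\gamma'(p)p^{(i)}+R_i(p,\dots,p^{(i-1)})$ with smooth $R_i$, and $|\dot p|=|v|$. By (1) and induction on i, the sublevel sets of J are bounded in $H^k$. Also

$$J(p)=\alpha_k\int_0^T(p^{(k)})^2dt+\int_0^T\big(F_1p^{(k)}+F_0\big)dt,\tag{4}$$

where $F_0,F_1$ are smooth functions of $p,\dots,p^{(k-1)}$. The last integral is weakly continuous, so the minimum is attained. The integrated Euler equation expresses $2\alpha_kp^{(k)}+F_1$ through iterated integrals of functions affine in $p^{(k)}$. Smoothness of stationary laws follows by induction.

Suppose that $v(t_0)=0$ with $0<t_0<T$. Then $w=v/(t-t_0)$ is smooth and parallel to γ′(p), and its derivatives up to order k−2 vanish at both ends. (A similar division gives the forced Jacobi fields of branched minimal surfaces [11].) Thus (3) holds with w in place of γ′(p). Integrate it over [0,T], integrating the i-th term by parts i−1 times. Since $x^{(i+1)}=(t-t_0)w^{(i)}+iw^{(i-1)}$, we get

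$$0=\sum_{i=1}^k\alpha_i\left\{\Big(i-\tfrac12\Big)\int_0^T|w^{(i-1)}|^2dt+\tfrac12\Big[(t-t_0)|w^{(i-1)}|^2\Big]_0^T\right\}.$$

All terms are nonnegative. Hence $w^{(k-1)}=0$ and then w = 0, contrary to L > 0. So $\dot p$ has no interior zero, and it must be positive. ∎

For a stationary law p and $\xi\in H^k_0(0,T)$, put $Q(\xi)=\frac12J''(p)[\xi,\xi]$.

**Lemma 1.** *If Q(ξ) > 0 for every stationary law and every ξ ≠ 0, then the conclusions of Theorem 2 hold.*

**Proof.** Give $H_0^k$ the norm $\|\xi^{(k)}\|_{L^2}$ and fix a law $p_0$. By (4), $\nabla J(p)=2\alpha_k(p-p_0)+\mathcal K(p)$, where $\mathcal K$ takes weakly convergent sequences to strongly convergent ones. The Hessian is therefore a positive multiple of the identity plus a compact operator. If it is positive definite, it is uniformly so. Thus every stationary law is an asymptotically stable equilibrium of the flow of −∇J.

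An orbit of this flow stays in a bounded sublevel set and exists for all time. It contains a sequence on which ∇J → 0. By the form of ∇J, a subsequence converges strongly to a stationary law, and then the whole orbit converges to that law. So the basins of attraction are disjoint open sets covering a connected affine space. There is only one of them. ∎

Now we compute Q. Let $\xi\in C_c^\infty(0,T)$. By Theorem 1 we may set τ = −ξ/s and $\phi=\dot\tau$. The laws $p_h$ defined by $p_h(t+h\tau(t))=p(t)$ satisfy $\partial_hp_h|_{h=0}=\xi$. As p is stationary, Q(ξ) is the coefficient of $h^2$ in $J(p_h)$.

Differentiation in the new time is $e^g\,d/dt$, where $g=-\ln(1+h\phi)=-h\phi+\frac12h^2\phi^2+\dots$. Let $J_1(g)$ and $J_2(g)$ be the linear and quadratic parts of the cost as a functional of g. In both cases below, $J_1(g)=\lambda\int g\,dt$ with a constant λ. Hence

$$Q(\xi)=J_2(\phi)+\tfrac12J_1(\phi^2)=J_2(\phi)-\tfrac32J_1(\phi^2)+2\lambda\int_0^T\phi^2dt.\tag{5}$$

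**Proof of Theorem 2 for k = 2.** Equation (3) has the first integral

$$\lambda=\alpha_1s^2+\alpha_2\big(|a|^2-2v\cdot j\big)=\alpha_1s^2+\alpha_2\Big(3|a|^2-\frac{d^2}{dt^2}s^2\Big).$$

Integration gives λ > 0. Evaluation at the maximum of s gives $\alpha_1s^2\le\lambda$ everywhere.

The cost of $p_h$ is $\int(\alpha_1e^gs^2+\alpha_2e^{3g}|a+\dot gv|^2)dt$, so

$$J_1(g)=\int\big[\alpha_1gs^2+\alpha_2(3g|a|^2+2\dot g\,a\cdot v)\big]dt=\lambda\int g\,dt,$$

$$J_2(g)=\int\big[\tfrac12\alpha_1g^2s^2+\alpha_2(\tfrac92g^2|a|^2+6g\dot g\,a\cdot v+\dot g^2s^2)\big]dt.$$

By (5),

$$Q(\xi)=\int\big[\alpha_2s^2\dot\phi^2+(2\lambda-\alpha_1s^2)\phi^2\big]dt\ge\lambda\int\phi^2dt.$$

The inequality extends to $H_0^2$ by density and Fatou's lemma. If Q(ξ) = 0, then $\xi=c\dot p$. But $\dot\xi(0)=0$, whereas $\alpha_2\ddot p(0)^2=\lambda>0$. Hence c = 0, and Lemma 1 applies. ∎

Let us turn to the jerk cost, taking $\alpha_3=1$. Fix a stationary law and put $G=3|a|^2-2v\cdot j$. Equation (3) has the first integral (see [7])

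$$\lambda=|j|^2-2a\cdot\dot j+2v\cdot\ddot j=5|j|^2-\ddot G.\tag{6}$$

Both G and $\dot G$ vanish at the ends, so λT = 5J > 0. We choose the unit of length so that λ = 1.

Write $a=\dot s\,e+n$, where e = γ′(p) and n ⊥ e. On (0,T) define

$$u=\frac{\dot s}{\sqrt s},\qquad \nu=\frac{|n|}{\sqrt s},\qquad z=j\cdot e=\ddot s-\nu^2.\tag{7}$$

The only negative term in Q will contain the tangential jerk z. The next two lemmas bound z independently of the trajectory. They use the fact that the motion comes to rest in both directions of time.

For 0 < ε ≤ 1/2 and μ > 0 put

$$I=\int_0^1\frac{r^2dr}{1-(1-2\varepsilon)r^2},\qquad \rho(\varepsilon)=3+9\varepsilon-\frac5{2I},$$

$$\beta=\varepsilon\mu+\frac1\mu,\qquad W=(1-2\varepsilon)\mu-\frac2\mu,\qquad \Lambda=\rho(\varepsilon)\mu+\frac4\mu.\tag{8}$$

**Lemma 2.** *At every interior moment, for all such ε and μ,*

$$\dot G/\sqrt s-4u\le2W(1-z)+\Lambda\big(\nu^2+(u-\beta)^2\big).\tag{9}$$

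**Proof.** The scaling $x(t)\mapsto c^{-3}x(ct)$ preserves λ, u, ν, z and $\dot G/\sqrt s$. After scaling and shifting time, the chosen moment is t = 0, s(0) = 1, and the motion ends at some $T_1>0$. For t ≥ 0 let

$$q=1+\beta t+\tfrac12t^2,\qquad \omega=1+\mu t+\tfrac12\varepsilon\mu^2t^2,\qquad f=\omega/q^2>0.$$

By the choice of β we have $\omega-\dot q\dot\omega+q\ddot\omega=0$. It follows that

$$q\ddot f+3\dot q\dot f+3f=0,\qquad f=-\frac d{dt}\frac{\dot\omega}q,\qquad \ddot\omega=q\dot q\dot f+(2\dot q^2-q)f.\tag{10}$$

Also f(0) = 1, $\dot f(0)=\mu-2\beta=W$, and $\int_0^\infty f\,dt=\mu$.

Put U = v/q and $K=\dot U$, so that $a=qK+\dot qU$ and $j=q\dot K+2\dot qK+U$. Then

$$5f|j|^2-\ddot fG=5\big(\omega|\dot K|^2+\ddot\omega|K|^2\big)+\dot\Psi,\tag{11}$$

$$\Psi=10fq\dot q|K|^2+(4fq-6q\dot q\dot f)\,U\cdot K+\big(2f\dot q+(q-3\dot q^2)\dot f\big)|U|^2.$$

This identity is checked by comparing the coefficients of the six scalar products of U, K, $\dot K$ and using (10).

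Multiply (6) by f and integrate over $[0,T_1]$. The quantities G, $\dot G$, U, K vanish at $T_1$, so (11) gives

$$\mu\ge\dot G(0)-WG(0)-\Psi(0)+5\int_0^{T_1}\big(\omega|\dot K|^2+\ddot\omega|K|^2\big)dt.\tag{12}$$

With $Z=K/\dot\omega$, the last integrand equals $\omega\dot\omega^2|\dot Z|^2+\frac d{dt}(\omega\dot\omega\ddot\omega|Z|^2)$. The substitution $r=\mu/\dot\omega$ gives $\int_0^\infty(\omega\dot\omega^2)^{-1}dt=2I/\mu^3$. Since $Z(T_1)=0$, the Cauchy–Schwarz inequality shows that the integral in (12) is at least $\mu(\frac1{2I}-\varepsilon)|K(0)|^2$.

At t = 0 we have |U| = 1 and

$$U\cdot K=u-\beta,\quad |K|^2=\nu^2+(u-\beta)^2,\quad G=3|K|^2+6\beta(u-\beta)+3\beta^2-2z.$$

Therefore $\mu+WG+\Psi=4u+2W(1-z)+(3\mu+4\beta)|K|^2$ at t = 0. Substitution in (12) yields (9). ∎

**Lemma 3.** *At every interior moment,*

$$2(z-1)\le\min\{\,3\nu^2,\ \ 1.95\nu^2+0.06,\ \ 1.4\nu^2+0.35\,\}.\tag{13}$$

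**Proof.** Reversal of time preserves z and ν and changes the signs of u and $\dot G$. So we may assume u ≥ 0.

In (9) take $\mu=u/\varepsilon+\varepsilon^{-1/2}$, divide by μ and let ε → 0. Then β → u, W/μ → 1 and Λ/μ → 3. This proves the first bound.

For the other two, add (9) to the same inequality for the reversed motion, whose parameters we mark by a tilde. If $W+\tilde W>0$, we obtain $2(z-1)\le c_1\nu^2+c_0$, where

$$c_1=\frac{\Lambda+\tilde\Lambda}{W+\tilde W},\qquad c_0=\frac{\Lambda(u-\beta)^2+\tilde\Lambda(u+\tilde\beta)^2}{W+\tilde W}.\tag{14}$$

We have ρ(1/2) = 0. For ε < 1/2 we have $I=(\operatorname{artanh}y-y)/y^3$ with $y=\sqrt{1-2\varepsilon}$, which gives

$$\rho(0.003)=1.927\ldots,\qquad\rho(0.03)=1.226\ldots,\qquad\rho(0.05)=0.995\ldots$$

In Λ and $\tilde\Lambda$ we replace these numbers by their upper bounds 1.93, 1.23 and 1. Choose

$$\mu=\max(\mu_0,u/\varepsilon),\qquad(\tilde\varepsilon,\tilde\mu)=\begin{cases}(0.05,\ 4),&u\le1,\\(0.5,\ 2u+2),&u>1,\end{cases}$$

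where $(\varepsilon,\mu_0)$ is (0.003, 30) or (0.03, 14).

On each of the intervals $[0,\varepsilon\mu_0]$, $[\varepsilon\mu_0,1]$ and (1,∞), the denominator in (14) is positive and concave in u, and both numerators are convex. Indeed, for $u\ge\varepsilon\mu_0$ we have $\Lambda(u-\beta)^2=\rho/\mu+4/\mu^3$. For u > 1 we have

$$\tilde\Lambda(u+\tilde\beta)^2=4(\tilde\mu-2+3\tilde\mu^{-1}-2\tilde\mu^{-2}+\tilde\mu^{-3}),$$

which is convex in $\tilde\mu$. The remaining terms are immediate from (8).

Hence $c_1$ and $c_0$ are bounded by their largest values or limits at the ends of these intervals. Rounded upwards, these are:

| | u = 0 | u = εμ₀ | u = 1 | u → 1+ | u → ∞ |
|---|---|---|---|---|---|
| c₁, ε = 0.003 | 1.919 | 1.919 | 1.939 | 1.948 | 1.942 |
| c₀, ε = 0.003 | 0.058 | 0.047 | 0.032 | 0.032 | 0.025 |
| c₁, ε = 0.03 | 1.397 | 1.397 | 1.342 | 1.369 | 1.309 |
| c₀, ε = 0.03 | 0.326 | 0.241 | 0.307 | 0.345 | 0.256 |

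This proves the second and third bounds. ∎

**Proof of Theorem 2 for k = 3.** Put $M_g=3\dot ga+\ddot gv$. The cost of $p_h$ is $\int e^{5g}|j+M_g+2\dot g^2v|^2dt$. Therefore

$$J_1(g)=\int\big(5g|j|^2+2j\cdot M_g\big)dt=\int g\,(5|j|^2-\ddot G)\,dt=\int g\,dt,$$

$$J_2(g)=\int\big(|M_g|^2+4\dot g^2j\cdot v+10g\,j\cdot M_g+\tfrac{25}2g^2|j|^2\big)dt.$$

Since $M_{\phi^2}=2\phi M_\phi+2\dot\phi^2v$, formula (5) becomes

$$Q(\xi)=\int\big(|M_\phi+2\phi j|^2+(|j|^2+2)\phi^2-2sz\dot\phi^2\big)dt.\tag{15}$$

We introduce the notation

$$P=s\ddot\phi+3\dot s\dot\phi,\qquad\chi=\sqrt s\,\dot\phi,\qquad\sigma=u\phi,\qquad y=j\cdot n/|n|,$$

with y = 0 where n = 0. Then $M_\phi=Pe+3\dot\phi n$, and the integrand of (15) is at least

$$(P+2z\phi)^2+(z^2+2)\phi^2+(9\nu^2-2z)\chi^2+12\nu\chi\phi y+5\phi^2y^2.\tag{16}$$

Following Legendre's classical device, we add a total derivative to make this expression nonnegative. It is built from two continuous functions of ν:

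$$\eta=\begin{cases}3\nu^2,&\nu\le0.2,\\1.1\nu-0.1,&0.2\le\nu\le1,\\2-\nu^{-4/3},&\nu\ge1,\end{cases}\qquad\zeta=\begin{cases}10.25\nu^2,&\nu\le0.2,\\3\nu-0.19,&0.2\le\nu\le0.5,\\1.38\nu+0.62,&0.5\le\nu\le1,\\2,&\nu\ge1.\end{cases}$$

The function ν(t) is locally Lipschitz. Differentiating $s\nu^2=|a|^2-\dot s^2$ gives $\sqrt s\,\dot\nu=y-\frac32u\nu$ where ν > 0. Denote derivatives in ν by primes. Almost everywhere,

$$\begin{aligned}\frac d{dt}\big[(2-\eta)s\phi\dot\phi+(2-\zeta)\dot s\phi^2\big]={}&(2-\eta)(\phi P+\chi^2-2\sigma\chi)\\&+(2-\zeta)\big((z+\nu^2)\phi^2+2\sigma\chi\big)\\&-(\phi y-\tfrac32\nu\sigma)(\eta'\chi+\zeta'\sigma).\end{aligned}\tag{17}$$

At a break point of η or ζ either one-sided derivative can be used, since $\dot\nu=0$ almost everywhere on a level set of ν. The integral of (17) is zero, because φ has compact support.

Add (17) to (16). The terms containing y satisfy

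$$5(\phi y)^2+\phi y\big((12\nu-\eta')\chi-\zeta'\sigma\big)\ge-\tfrac1{20}\big((12\nu-\eta')\chi-\zeta'\sigma\big)^2.$$

After completing the squares in P and z, we find that the sum is at least

$$\Big(P+\big(2z+1-\tfrac\eta2\big)\phi\Big)^2+\Big(\big(z-1+\eta-\tfrac\zeta2\big)^2+D\Big)\phi^2+\big(A\chi^2+B\chi\sigma+C\sigma^2\big),\tag{18}$$

where

$$\begin{aligned}A&=1.8\nu^2-2(z-1)-\eta+1.2\nu\eta'-0.05\eta'^2,\\B&=2(\eta-\zeta)+1.5\nu\eta'+1.2\nu\zeta'-0.1\eta'\zeta',\\C&=1.5\nu\zeta'-0.05\zeta'^2,\\D&=(2-\zeta)\nu^2+3\eta-\zeta-\tfrac14\eta^2-(\eta-\tfrac12\zeta)^2.\end{aligned}$$

First we show that the last bracket in (18) is nonnegative. Apply the first bound of (13) for ν ≤ 0.2, the second on [0.2, 0.7], and the third for ν ≥ 0.7. On [0.7, 1] use also ν² ≥ 1.4ν − 0.49, and for ν ≥ 1 use $0.05\eta'^2\le0.1\nu^{-4/3}$. This gives $A\ge A_0$, with the following values:

| ν | A₀ | B | C |
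|---|---|---|---|
| [0, 0.2] | 1.2ν² | 6.8ν² | 9.7375ν² |
| [0.2, 0.5] | −0.15ν² + 0.22ν − 0.0205 | 1.45ν − 0.15 | 4.5ν − 0.45 |
| [0.5, 0.7] | −0.15ν² + 0.22ν − 0.0205 | 2.746ν − 1.5918 | 2.07ν − 0.09522 |
| [0.7, 1] | 0.78ν − 0.5065 | 2.746ν − 1.5918 | 2.07ν − 0.09522 |
| [1, ∞) | $0.4\nu^2+2.5\nu^{-4/3}-2.35$ | 0 | 0 |

In the first row, $4A_0C-B^2=0.5\nu^4$. In the next three rows the form $A_0\chi^2+B\chi\sigma+C\sigma^2$ is concave in ν, so it suffices to examine the ends of the intervals. There C > 0, and $4A_0C-B^2$ exceeds, respectively, 0.01 and 0.04, then 0.14 and 0.21, then 0.10 and 0.82. In the last row, the weighted inequality of the means gives $0.4\nu^2+2.5\nu^{-4/3}\ge(25/6)^{3/5}>2.35$. So the bracket is nonnegative in all cases.

Next, D > 0 whenever ν > 0:

- For ν ≤ 0.2 we have $D=\nu^2(0.75-17.015625\nu^2)>0$.
- On each of [0.2, 0.5] and [0.5, 1] the function D is concave. On the first interval D″ = 3.455 − 18ν, and on the second every term of D is concave. Moreover, D(0.2) = 0.002775, D(0.5) = 0.11985 and D(1) = 0.75.
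- For ν ≥ 1 we have $D=2-\frac54\nu^{-8/3}>0$.

Thus Q(ξ) is at least the integral of the first two terms of (18), both of which are nonnegative. By density and Fatou's lemma, this remains true for all $\xi\in H_0^3$, where now $\phi\in H^2_{loc}(0,T)$.

Suppose that Q(ξ) = 0. At a maximum of s, either ν > 0, or ν = 0 and $z=\ddot s\le0$. In both cases the factor multiplying φ² in the second term of (18) is positive nearby. So φ vanishes on an interval.

The first term of (18) also vanishes. This is a linear second-order equation for φ with continuous coefficients and leading coefficient s > 0. Hence φ ≡ 0 and $\xi=c\dot p$. But $\ddot\xi(0)=0$, whereas $\dddot p(0)^2=1$ by (6). Hence c = 0, and Lemma 1 applies. ∎

We finish with two examples, the second of which proves Theorem 3.

**Example 1. The cost of [1].** Here k = 2, $\alpha_1=m/2$ and $\alpha_2=\alpha m^2/2$. A regular change of the curve parameter does not affect stationarity. So on the segment, circle, parabola and ellipse of [1], as on any other smooth regular curve, a solution of the boundary value problem is the unique optimal law. Our equation (3) corresponds to equation (27) of [1]. The term $4(x''x'''+y''y''')$ printed in (28)–(29) there cancels in (27) and should be omitted.

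**Example 2. A nearly straight trajectory with two optimal laws.** Let k ≥ 4. We construct a mirror-symmetric trajectory on which no optimal law is symmetric.

*The local shape.* Define an even analytic function $Y_0$ by $Y_0(w^3+3w)=w^4+2w^2$. At the point $w^3+3w$,

$$Y_0'=\frac43w,\qquad Y_0''=\frac4{9(1+w^2)}.$$

For a small δ > 0, and for c ≥ 0, |b| ≤ 1, put

$$Y=Y_0-\tfrac12\delta^2Y_0'',\qquad X_{c,b}(t)=t^3+3ct+b,\qquad h(t)=Y(X_{c,b}(t))-t^4.$$

Apply the implicit function theorem to w/t in the equation $w^3+3w=X_{c,b}(t)$. When $t^2/(1+c)$ is large, it gives

$$Y(X_{c,b}(t))=t^4\mathcal B(t^{-2},ct^{-2},bt^{-3}),\qquad |h^{(i)}(t)|\le C_i(1+c)|t|^{2-i},\tag{19}$$

where $\mathcal B$ is analytic near the origin and $\mathcal B(0)=1$. The derivatives of h in the parameters satisfy similar bounds. So $h^{(k)}$ depends smoothly on (c,b,δ) as an element of $L^2(\mathbb R)$. Let $E(c,b)=\|h^{(k)}\|^2_{L^2}$. We claim that for small δ,

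$$\inf_{c\ge0}E(c,0)>E(1,\delta).\tag{20}$$

Put κ = c − 1 and expand at κ = b = δ = 0. The terms of h of orders zero and one are $2t^2+\frac43t(3\kappa t+b)$, and their k-th derivative vanishes. Hence, in $L^2$,

$$h^{(k)}=\frac29\,\frac{d^k}{dt^k}\,\frac{b^2-9\kappa^2-\delta^2+6\kappa bt}{1+t^2}+O\big((|\kappa|+|b|+\delta)^3\big).$$

Thus $E(1,\delta)=O(\delta^6)$, while $E(c,0)\ge\mathrm{const}\cdot\delta^4$ for c in a fixed neighbourhood of 1.

If δ = 0 and E(c,0) = 0, then $Y_0\circ X_{c,0}$ is a polynomial, so $w=\frac34Y_0'\circ X_{c,0}$ is rational. The equation $w^3+3w=t^3+3ct$ excludes poles and forces w = t, c = 1. By continuity, E(c,0) stays away from zero as δ → 0 on every compact set of values c ≠ 1.

For large c, make the substitution r = 3ct. Since $Y_0$ is analytic and not a polynomial, we get

$$\int_{|t|\le1/(3c)}\big((Y\circ X_{c,0})^{(k)}\big)^2dt\ge\mathrm{const}\cdot c^{2k-1},\tag{21}$$

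uniformly for small δ. So E(c,0) → ∞ as c → ∞, also uniformly. This proves (20), and we now fix δ.

*Truncation.* Let θ be smooth and even, with 0 ≤ θ ≤ 1, θ = 1 on [−2,2] and θ = 0 outside [−3,3]. Put

$$Y_R(X)=Y(X)\theta(X/R^3),\qquad E_R(c,b)=\int_{\mathbb R}\big((Y_R\circ X_{c,b})^{(k)}\big)^2dt.$$

Let R → ∞ with $0\le c\le\sqrt R$. By (19) and the substitution t = Rr, the region |t| ≥ R contributes $R^{9-2k}(\mathrm{const}+O(R^{-3/2}))$. On |t| ≤ R the cutoff equals 1. For k ≥ 5 this region contributes E(c,b) + o(1). For k = 4 it contributes in addition $1152R+48[\dddot h]_{-R}^R=1152R+O(R^{-1/2})$.

Consequently $E_R=C_R+E+o(1)$ uniformly in this range, where $C_R=O(R)$ does not depend on c or b. For $c\ge\sqrt R$, estimate (21) gives $E_R(c,0)\ge\mathrm{const}\cdot R^{k-1/2}$. We can therefore fix R such that

$$\inf_{c\ge0}E_R(c,0)>E_R(1,\delta).\tag{22}$$

*The limiting motion.* Take [−1,1] as the time interval. Consider functions $X\in H^k$ with X(±1) = ±l, l > 0, and $X^{(i)}(\pm1)=0$ for 1 ≤ i < k. Among those with $\dot X(0)=0$, let $X_*$ minimize $\|X^{(k)}\|^2_{L^2}$, and let $m_*$ be the minimum. The minimizer is unique and hence odd. By the multiplier rule there is a constant $C_*$ such that every X with these boundary values satisfies

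$$\|X^{(k)}\|^2=m_*+\|(X-X_*)^{(k)}\|^2+C_*\dot X(0).\tag{23}$$

Moreover, $X_*^{(2k)}$ is a multiple of the derivative of the Dirac mass at 0. So for $V=\dot X_*$, the function $V^{(2k-4)}$ is even, continuous, and quadratic on each half of the interval.

The function V is not identically zero. It has zeros of multiplicity k−1 at ±1 and of multiplicity 2 at 0, which makes 2k in all. Hence $V^{(2k-4)}\not\equiv0$, and so $V^{(2k-4)}$ has at most four zeros. By Rolle's theorem, V has no further zero and $\ddot V(0)\ne0$. Thus we can choose l so that

$$X_*(t)=t^3+o(t^3)\quad(t\to0),\qquad|X_*(t)|\ge\mathrm{const}\cdot|t|^3\quad(|t|\le1).\tag{24}$$

*The trajectory.* For a small ε > 0, take the graph of $\varepsilon^kY_R(X/\varepsilon^3)$ over |X| ≤ l. Its slope is $O(\varepsilon^{k-3})$. Describe a law of motion by its abscissa X(t). For $\alpha_k=1$ and all other weights zero, the cost is

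$$J=\|X^{(k)}\|^2+\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}\big((Y_R\circ\hat X)^{(k)}\big)^2d\tau,\qquad\hat X(\tau)=\varepsilon^{-3}X(\varepsilon\tau).\tag{25}$$

Since k ≥ 4, odd functions X that are bounded in $H^k$ satisfy

$$\hat X(\tau)=\varepsilon^{-2}\dot X(0)\tau+\tfrac16\dddot X(0)\tau^3+O(\varepsilon^{1/2})\quad\text{in }H^k_{loc}(\mathbb R).\tag{26}$$

Consider the asymmetric law $X=X_*+(3\varepsilon^2t+\varepsilon^3\delta)\theta(4t)$. By (26) applied to $X_*$, its rescaling tends to $X_{1,\delta}$ in $H^k_{loc}$. By (24), only a bounded range of τ contributes to (25). The cost of this law is therefore

$$m_*+\varepsilon E_R(1,\delta)+o(\varepsilon).\tag{27}$$

We claim that for small ε the infimum of J over odd laws with $\dot X(0)\ge0$ is strictly larger than this cost. Otherwise, along a sequence ε → 0, there are odd laws $X_\varepsilon$ with $\dot X_\varepsilon(0)=3c_\varepsilon\varepsilon^2\ge0$ whose costs are bounded by (27). They are bounded in $H^k$.

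Suppose that $c_\varepsilon\to\infty$ along a subsequence. By (26), $\hat X_\varepsilon(r/(3c_\varepsilon))\to r$ in $H^k(-1,1)$. Then (23) and (25) give

$$J\ge m_*-3|C_*|c_\varepsilon\varepsilon^2+\mathrm{const}\cdot\varepsilon c_\varepsilon^{2k-1},$$

which contradicts (27). So we may assume that $c_\varepsilon\to c<\infty$.

Now (23) gives $X_\varepsilon\to X_*$ in $H^k$, and (26) gives $\hat X_\varepsilon\to X_{c,0}$ in $H^k_{loc}$. Hence $J\ge m_*+\varepsilon E_R(c,0)-o(\varepsilon)$. This contradicts (22) and (27), and the claim follows.

Fix such an ε. By Theorem 1 an optimal law X exists and has $\dot X(0)>0$, so it is not odd. Since $Y_R$ is even, −X(−t) is a second optimal law.

Finally, rescaling time reduces any T and any weights to the interval [−1,1], with leading weight 1 and lower weights $(\alpha_i/\alpha_k)(T/2)^{2(k-i)}$. The lower terms cannot decrease the cost of an odd law. Their contribution to the cost of our fixed asymmetric law tends to zero with T. So the strict inequality persists for small T, and Theorem 3 is proved. ∎

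**Conclusion**

For rest-to-rest motion along a smooth regular trajectory, the integral of the squared k-th derivative, k ≥ 2, determines a unique optimal law on every trajectory exactly when k is 2 or 3. For k = 2 any amount of kinetic energy may be added. In the model of [1] and in the rest-to-rest model of [2], a solution of the Euler boundary value problem is therefore the global optimum, however it was found. From snap on, even a nearly straight planar path can have several optimal laws. At every order, restricting the search to forward motion loses nothing.

Uniqueness for jerk combined with lower-order terms is not settled here. Nonzero boundary velocities, corners of the trajectory and actuator limits also lie outside these results.

1. B.G. Mukanova, M.A. Akhmetzhanov, D.N. Azimova. Regularization of the movement of a material point along a flat trajectory: application to robotics problems. arXiv preprint, July 2020.
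2. E. Todorov, M.I. Jordan. Smoothness maximization along a predefined path accurately predicts the speed profiles of complex arm movements. Journal of Neurophysiology 80 (1998) 696–714.
3. T. Flash, N. Hogan. The coordination of arm movements: an experimentally confirmed mathematical model. Journal of Neuroscience 5 (1985) 1688–1703.
4. M.J.E. Richardson, T. Flash. Comparing smooth arm movements with the two-thirds power law and the related segmented-control hypothesis. Journal of Neuroscience 22 (2002) 8201–8211.
5. D. Mellinger, V. Kumar. Minimum snap trajectory generation and control for quadrotors. IEEE International Conference on Robotics and Automation, 2011, 2520–2525.
6. D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, M. Diehl. Time-optimal path tracking for robots: a convex optimization approach. IEEE Transactions on Automatic Control 54 (2009) 2318–2327.
7. F. Polyakov. Affine differential geometry and smoothness maximization as tools for identifying geometric movement primitives. arXiv:1409.0675.
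8. L. Consolini, M. Locatelli. Is time-optimal speed planning under jerk constraints a convex problem? Automatica 169 (2024) 111864.
9. Y. Chen, Y. Ding. Fast jerk-limited time-optimal path parameterization with global optimality certificates. arXiv:2612.21150.
10. J.C.C. Nitsche. A new uniqueness theorem for minimal surfaces. Archive for Rational Mechanics and Analysis 52 (1973) 319–329.
11. R. Böhme, A.J. Tromba. The index theorem for classical minimal surfaces. Annals of Mathematics 113 (1981) 447–499.
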